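# The Price of Converting Wasserstein Privacy into Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein differential privacy (WDP) bounds how far the output distribution of an algorithm must be transported when one record changes. However, such a bound hides nothing by itself. We determine what it is worth in terms of differential privacy (DP). Given an algorithm on $n$ records with outputs in $\mathbb R^d$ and WDP budget $\eta$ of order $\mu$, we construct an $(\varepsilon,\delta)$-DP algorithm that uses $O(n\ln(1/\delta)/\varepsilon)$ i.i.d. records and reproduces the output up to distortion $\tilde O(\eta n^{1/\mu}\sqrt d)$. The distortion does not depend on $\delta$, and the budget only has to hold on average over the data. A lower bound against all private algorithms shows that the optimal distortion at logarithmic sample overhead is $\tilde\Theta(\eta\min\{n,n^{1/\mu}\sqrt d\})$. The conversion rests on a general wrapper that turns weak average-case privacy into worst-case DP with optimal sample overhead. In particular, it lowers the known cost of amplifying $\delta$ from quadratic to linear in $n$.

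## Introduction

Differential privacy (Dwork et al. 2006a,b) limits what an output can reveal about one record. Its oldest design rule is to calibrate noise to the worst-case sensitivity of a deterministic function. Learning algorithms fit this rule badly, because they are randomized and their worst case is far from their typical behavior. Yang, Qi, and Zhou (2024) proposed *Wasserstein differential privacy* (WDP), which measures the effect of a record by the $\mu$-Wasserstein distance between output distributions. Their aim was a metric budget that reflects the data distribution and converts to and from DP.

However, a small WDP budget is not a privacy guarantee. An algorithm can write its whole input into the low-order digits of its output. Adding noise is also expensive when $\mu$ is finite. A budget $\eta$ permits a jump of length $\eta\delta^{-1/\mu}$ with probability $\delta$, so the noise must grow polynomially in $1/\delta$.

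In this paper, we show that $\delta^{-1/\mu}$ can be replaced by $n^{1/\mu}$, and that this is the right answer. Intuitively, the noise only has to make it unlikely that any of the $n$ records is exposed. We then run the noisy algorithm on a random subsample and suppress each output whose probability depends heavily on a few records. Outputs that expose nobody survive, and the suppression gives DP on every dataset. The contributions are as follows.

Firstly, we construct a wrapper that makes any algorithm $(\varepsilon,\delta)$-DP. It preserves the output distribution whenever the algorithm is weakly private on average, or merely resists tracing (Theorem 1 and Proposition 2). Its sample overhead is optimal (Proposition 1).

Secondly, we convert WDP of every order into DP with distortion $\tilde O(\eta n^{1/\mu}\sqrt d)$ (Theorem 2).

Thirdly, we prove a lower bound that applies to every private algorithm and determines the optimal distortion up to logarithmic factors (Theorem 3 and Corollary 2).

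Fourthly, we remove the dimension for outputs that are decoded with a margin, and we give a conversion from DP back to WDP (Theorems 4 and 5).

## Related Work

Song, Wang, and Chaudhuri (2017) calibrate noise to the $\infty$-Wasserstein distance, and Pierquin et al. (2024) extend this approach to finite orders under Rényi guarantees. Random DP (Hall, Rinaldo, and Wasserman 2013) and Bayesian DP (Triastcyn and Faltings 2020) exploit the data distribution, but weaken the guarantee accordingly.

The closest general conversion is due to Bun et al. (2023). For tasks with finitely many outputs, they pass through replicability to amplify a small inverse-polynomial $\delta$ to an arbitrary one, using roughly $n^2\ln(1/\delta)/\varepsilon$ records. They also show that the passage to replicability must be quadratic. Blanc, Pires, and Pitassi (2025) use this route to convert axiomatic privacy notions into DP with polynomial overhead.

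Subsample-and-aggregate (Nissim, Raskhodnikova, and Smith 2007) and subsampling stability (Thakurta and Smith 2013) need different subsamples to give nearly the same answer. Kohli and Laskowski (2023), Linder et al. (2025) and Brown et al. (2026) privatize black-box statistics by evaluating them on subsets of the data. Ghazi et al. (2023) treat randomized algorithms in this way, but require indistinguishability at the target $\delta$ under all deletions of about $\ln(1/\delta)/\varepsilon$ records. Our hypothesis concerns one random replacement and does not involve the target $\delta$.

Our proofs borrow three ideas.

1. Minima of a monotone function over $j$ deletions interleave on adjacent datasets, as in the shifted inverse mechanism (Fang, Dong, and Yi 2022). We apply this to the probability of each output.
2. The last step of the lower bound is a fingerprinting argument (Bun, Ullman, and Vadhan 2014; Dwork et al. 2015) in the score form of Cai, Wang, and Zhang (2023).
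3. Theorem 5 combines distance to instability (Dwork and Lei 2009; Thakurta and Smith 2013) with sampling by an exponential race, which Liu et al. (2024) use to compress private mechanisms.

## Wasserstein Differential Privacy

In this section, we fix the definitions. All spaces are standard Borel. Two datasets are adjacent if they differ in one position. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

**Definition 1** (WDP (Yang, Qi, and Zhou 2024)). Let $\mathcal M$ take values in a Polish metric space $(\mathcal Z,\rho)$, and let $\mu\in[1,\infty]$. The distance $W_\mu$ between two laws is the infimum of $\|\rho(Z,Z')\|_{L^\mu}$ over their couplings $(Z,Z')$. The algorithm is $(\mu,\eta)$-WDP if $W_\mu(\mathcal M(S),\mathcal M(S'))\le\eta$ for all adjacent $S,S'\in\mathcal X^n$.

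**Symbolic representations.** $\mathcal M(S)$ denotes both an output and its law. A *population* is a distribution $P$ on $\mathcal X$. For $S\sim P^n$, the dataset $S^{(i)}$ has its $i$-th record redrawn from $P$, and $\mathcal M(P^n)$ is the overall law of $\mathcal M(S)$. Total variation distance is written $\mathrm{TV}$.

**Definition 2** (Average budget). With $I$ uniform on $[n]$, let
$$\eta_\mu(\mathcal M,P)=\big\|W_\mu\big(\mathcal M(S),\mathcal M(S^{(I)})\big)\big\|_{L^\mu}.$$
This is nondecreasing in $\mu$. If $\mathcal M$ is $(\mu,\eta)$-WDP, it is at most $\eta$ for every $P$.

**Definition 3** (Leakage). For finite measures $p,q$, let
$$H(p\|q)=\sup_E\,\big(p(E)-e\,q(E)\big)=\int(p-eq)_+ .$$
The leakage of $\mathcal M$ on $P$ is
$$\Lambda(\mathcal M,P)=\sum_{i=1}^n\mathbb E\,H\big(\mathcal M(S)\,\|\,\mathcal M(S^{(i)})\big).$$
A $(1,\delta_0)$-DP algorithm has leakage at most $n\delta_0$. We also use this definition for *partial* algorithms, whose output measures have mass at most one.

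**Definition 4** (Closeness). Two laws are $\alpha$-close if they have a coupling under which the two points are within distance $\alpha$ with probability at least $0.9$.

## A Private Wrapper

### Construction

Let $\mathcal M$ be a possibly partial algorithm from $\mathcal X^n$ to $\mathcal Y$. Set
$$k=\Big\lceil\frac4\varepsilon\ln\frac3{\delta^2}\Big\rceil\le\frac{18}{\varepsilon}\ln\frac1\delta .$$
Arrange a dataset $D$ of $N=nL$ records in $n$ rows and $L$ columns. A *selection* $J\in[L]^n$ picks one cell in each row and gives a dataset $D_J\in\mathcal X^n$. For a set $R$ of cells, define
$$F^D_R=L^{-n}\sum_{J\text{ avoiding }R}\mathcal M(D_J),\qquad Q^D=F^D_\emptyset .$$
Thus $Q^D$ is the output law on a random selection, and $F^D_R$ is the part of it that does not use $R$. For $0\le j\le k$, put
$$c_j=\frac1{1-j/(2k)},\qquad u^D_j=\min_{|R|\le j}c_{|R|}F^D_R,\qquad w_j=\frac{e^{\varepsilon j/4}}{\sum_{i=0}^ke^{\varepsilon i/4}} .$$
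The minimum is taken pointwise on densities, and it does not depend on the dominating measure.

**Definition 5** (Wrapper). Let $v^D=\sum_{j=0}^kw_ju_j^D$, and let $\mathbf 1_\bot$ be the unit mass at a failure symbol. The wrapper has output law
$$\mathcal A(D)=\frac{v^D+\delta\,\mathbf 1_\bot}{v^D(\mathcal Y)+\delta}.$$
The symbol $\bot$ may be replaced by any fixed output.

### Privacy and Accuracy

The key fact is that a bound on single random replacements controls all small sets $R$ at once, even when $R$ is chosen after seeing the output.

**Lemma 1** (Trimming). For every $L$ and $D$ there is a measure $\tilde Q^D\le Q^D$ such that
$$F^D_R\ge\tilde Q^D-\frac{e|R|}{L}\,Q^D\quad\text{for every }R.$$
Moreover, $\mathbb E\,(Q^D-\tilde Q^D)(\mathcal Y)\le\Lambda(\mathcal M,P)$ when $D\sim P^N$.

**Theorem 1** (From Average-Case to Worst-Case Privacy). Let $L\ge6k$. For every $\mathcal M$, the wrapper $\mathcal A$ is $(\varepsilon,\delta)$-DP. For every population $P$ and event $E\subseteq\mathcal Y$,
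$$\mathcal A(P^N)(E)\ge\mathcal M(P^n)(E)-\delta-2\Lambda(\mathcal M,P).$$
In particular, if $\mathcal M$ is not partial, then
$$\mathrm{TV}\big(\mathcal A(P^N),\mathcal M(P^n)\big)\le\delta+2\Lambda(\mathcal M,P).$$

Both proofs are in the appendix. The wrapper does not depend on $P$. Taking $L=6k$ gives the following.

**Corollary 1** (Amplification of $\delta$). Let $\mathcal M$ be $(1,\delta_0)$-DP on $n$ records. There is an $(\varepsilon,\delta)$-DP algorithm on at most $108\,n\ln(1/\delta)/\varepsilon$ records whose output law is within total variation $\delta+2n\delta_0$ of $\mathcal M(P^n)$ for every $P$.

**Proposition 1** (Optimal Overhead). For $n\ge10$ there are an algorithm $\mathcal M$ and a family of populations with $\Lambda(\mathcal M,P)\le0.003$ that have the following property. Every $(\varepsilon,\delta)$-DP algorithm whose output law is within total variation $1/5$ of $\mathcal M(P^n)$ on the whole family uses
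$$N\ge\frac{n}{40\varepsilon}\ln\frac{\varepsilon}{2\delta}$$
records.

*Proof.* See the appendix. The bound matches Theorem 1 up to a constant when $\delta\le\varepsilon^2/4$.

The wrapper also has an accuracy guarantee in terms of attacks. Draw $D\sim P^N$, a uniform selection $J$, and $Y\sim\mathcal M(D_J)$. Let $\tau$ be the best probability with which an attacker who sees $D$ and $Y$ can name a selected cell. Blind guessing achieves $1/L$.

**Proposition 2** (Tracing). If $L\ge6k$ and $\mathcal M$ is not partial, then
$$\mathrm{TV}\big(\mathcal A(P^N),\mathcal M(P^n)\big)\le\delta+k\tau .$$

*Proof.* See the appendix.

## Conversions between WDP and DP

Fix $\mu\in[1,\infty]$, $\eta>0$ and $\gamma\in(0,1/e]$. Write
$$\nu=\min\{\mu,\ln(n/\gamma)\},\qquad s=(n/\gamma)^{1/\nu}\,\eta .$$

### Euclidean Outputs

**Theorem 2** (From WDP to DP). Let $\mathcal M$ be any algorithm from $\mathcal X^n$ to Euclidean space $\mathbb R^d$, and let $\sigma=2\sqrt\nu\,s$. There is an $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ on $N\le108\,n\ln(1/\delta)/\varepsilon$ records such that
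$$\mathrm{TV}\big(\mathcal A(P^N),\ \mathcal M(P^n)*\mathcal N(0,\sigma^2I_d)\big)\le\delta+2\gamma$$
for every $P$ with $\eta_\mu(\mathcal M,P)\le\eta$.

*Proof.* See the appendix.

For constant $\gamma$, the distortion is $O(\eta n^{1/\mu}\sqrt{d\nu})$. The next theorem shows that the factors $n^{1/\mu}$ and $\sqrt d$ are needed together, even when the budget holds in the worst case.

**Theorem 3** (Lower Bound). There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $\kappa=\varepsilon N/n\ge1$, and suppose that
$$C\kappa\ln n\le\sqrt d\le n,\qquad \delta\le\frac1{N\sqrt d}.$$
Put
$$\alpha=c\,\eta\,\min\Big\{n,\ \Big(\frac n{\ln n}\Big)^{1/\mu}\frac{\sqrt d}{\kappa}\Big\}.$$
Then there is a $(\mu,\eta)$-WDP algorithm $\mathcal M$ on $n$ records, with outputs in $\mathbb R^{d+1}$, such that no $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ on $N$ records makes $\mathcal A(P^N)$ and $\mathcal M(P^n)$ $\alpha$-close for all $P$.

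*Proof.* See the appendix.

**Corollary 2** (Price of Conversion). Let $\alpha^*$ be the infimum of all $\alpha$ with the following property: every $(\mu,\eta)$-WDP algorithm from $n$ records to $\mathbb R^d$ has a $(1,n^{-3})$-DP counterpart on $\lceil324\,n\ln n\rceil$ records whose output law is $\alpha$-close to its own on every population. There are absolute constants $c,C>0$ such that, for $n\ge C$ and $C\ln^4n\le d\le n^2$,
$$\frac{c}{\ln^2n}\ \le\ \frac{\alpha^*}{\eta\min\{n,\ n^{1/\mu}\sqrt d\}}\ \le\ C\sqrt{\ln n}.$$

*Proof.* See the appendix. Table 1 lists the main cases.

| Order | Optimal distortion |
|---|---|
| $\mu=1$ | $\eta n$ |
| $\mu=2$ | $\eta\min\{n,\sqrt{nd}\}$ |
| $\mu\ge\ln n$ | $\eta\sqrt d$ |

*Table 1: The price of conversion in the setting of Corollary 2, up to logarithmic factors.*

### Outputs with a Margin

For a measurable decoder $g:\mathcal Z\to\mathcal Y$, the margin of a point is $\mathrm{mar}(z)=\inf\{\rho(z,z'):g(z')\ne g(z)\}$.

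**Theorem 4** (Post-Processing with a Margin). Let $\mathcal M$ take values in any Polish metric space, and let $g$ be any decoder. There is an $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ on $N\le108\,n\ln(1/\delta)/\varepsilon$ records such that
$$\mathrm{TV}\big(\mathcal A(P^N),\ g(\mathcal M(P^n))\big)\le\delta+2\gamma+\Pr_{S\sim P^n}\big[\mathrm{mar}(\mathcal M(S))<2\nu s\big]$$
for every $P$ with $\eta_\mu(\mathcal M,P)\le\eta$.

*Proof.* See the appendix.

**Theorem 5** (From DP to WDP). Let $\mathcal X,\mathcal Y$ be countable, let $\mathcal M:\mathcal X^n\to\mathcal Y$ be $(1,\delta_0)$-DP, and let $r,L$ be positive integers. There is an $(\infty,1/r)$-WDP algorithm on $nL$ records, with values in $\ell_1(\mathcal Y)$, that has the following property. For every $P$, its output law is within total variation $6r/L+n\delta_0$ of the law of the basis vector $\mathbf e_Y$, where $Y\sim\mathcal M(P^n)$.

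*Proof.* See the appendix.

A basis vector has margin at least one for the decoder that returns the index of the largest coordinate. Theorems 4 and 5 therefore convert in both directions. For $\mu\ge\ln n$ and constant error probability, each direction costs a logarithmic factor in records.

## Discussion

### Relations to Other DP Frameworks

Suppose that each random pair $(S,S^{(i)})$ satisfies the $(1,\delta_0)$-DP inequality except with probability $\gamma_0$, as in random DP. Then $\Lambda\le n(\delta_0+\gamma_0)$. If $\delta_0+\gamma_0\ll1/n$, Theorem 1 shows that this relaxation saves at most a factor $O(\ln(1/\delta)/\varepsilon)$ in records over worst-case DP.

Proposition 2 is a converse to the fingerprinting method. Let $\delta\le0.03$ and $L\ge6k$. Suppose that no $(\varepsilon,\delta)$-DP algorithm solves a statistical task with probability $2/3$ from $nL$ records. Then every algorithm that solves it with probability $0.9$ from $n$ records has $\tau\ge1/(5k)$ on some population, however large $L$ is.

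### Role of the Order

At $\mu=1$, the optimal distortion is already achieved by an algorithm that ignores its data. Thus a budget of order one gives no nontrivial general conversion in the range of Corollary 2. The value of a budget grows with $\mu$ until about $\ln n$, and higher orders change only logarithmic factors.

### Limitations

The wrapper needs the output probabilities of $\mathcal M$ on all selections, so it is not computationally efficient. Its privacy holds on all datasets, but its accuracy is stated for i.i.d. records and is measured against $\mathcal M$ on $n$ records. The bounds in Corollary 2 differ by logarithmic factors. We do not determine the optimal distortion when $N/n$ is polynomially large.

### Additional Specifications

**Estimated budgets.** The privacy claims of Theorems 2 and 4 assume nothing about $\mathcal M$. An optimistic value of $\eta$, fixed in advance or estimated on public data, can harm accuracy but not privacy.

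**Earlier conversion claims.** We use only the definition from Yang, Qi, and Zhou (2024). Their Proposition 12 asserts invariance under arbitrary post-processing, but doubling the output doubles $W_\mu$. Their Proposition 11 derives pure DP from WDP and Lipschitz log-densities, and it fails for finite $\mu$. To see this, compare
$$\mathrm{Lap}(0,1)\quad\text{and}\quad(1-e^{-t/2})\mathrm{Lap}(0,1)+e^{-t/2}\mathrm{Lap}(t,1).$$
Both log-densities are 1-Lipschitz, and $W_\mu\le te^{-t/(2\mu)}\to0$ as $t\to\infty$. Yet the log density ratio at $t$ is at least $t/2$. Theorems 2 and 4 provide valid replacements.

## Conclusion

A WDP budget $\eta$ of order $\mu$ can be converted into DP at distortion $\tilde\Theta(\eta\min\{n,n^{1/\mu}\sqrt d\})$ with logarithmically more records. The dimension disappears for outputs with a margin, and in that setting DP also converts back to WDP. The underlying wrapper applies to arbitrary algorithms and turns weak average-case privacy into worst-case privacy at optimal sample cost.

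## Appendix: Proof of Propositions and Theorems

### Proof of Lemma 1

Fix $D$, and let $p_J$ be the density of $\mathcal M(D_J)$ with respect to a common dominating measure. Let $J[i\to\ell]$ be $J$ with its choice in row $i$ changed to $\ell$. Define
$$\bar p_{J,i}=\frac1L\sum_{\ell=1}^Lp_{J[i\to\ell]},\qquad \tilde p_J=\min\Big\{p_J,\ e\min_i\bar p_{J,i}\Big\},\qquad\tilde Q^D=L^{-n}\sum_J\tilde p_J .$$
Clearly $\tilde Q^D\le Q^D$. For each cell $(i,\ell)$,
$$L^{-n}\sum_{J:\,J_i=\ell}\tilde p_J\le eL^{-n}\sum_{J:\,J_i=\ell}\bar p_{J,i}=\frac eL\,Q^D .$$
A union bound over the cells of $R$ gives
$$F_R^D\ge L^{-n}\sum_{J\text{ avoiding }R}\tilde p_J\ge\tilde Q^D-\frac{e|R|}LQ^D .$$

By convexity of the positive part,
$$p_J-\tilde p_J\le\sum_{i=1}^n(p_J-e\bar p_{J,i})_+\le\sum_{i=1}^n\frac1L\sum_{\ell=1}^L\big(p_J-e\,p_{J[i\to\ell]}\big)_+ .$$
The term with $\ell=J_i$ vanishes. For $\ell\ne J_i$ and $D\sim P^N$, the pair $(D_J,D_{J[i\to\ell]})$ has the law of $(S,S^{(i)})$. Integrating over $\mathcal Y$ and averaging over $J$ and $D$ proves the second claim. ∎

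### Proof of Theorem 1

**Privacy.** Let $D,D'$ differ in the cell $a$. The measure $F^D_R$ decreases as $R$ grows, and it does not depend on the records in $R$. Hence
$$F^D_{R\cup\{a\}}=F^{D'}_{R\cup\{a\}}\le F^{D'}_R .\tag{1}$$
For $j<k$ we have $1\le c_{j+1}/c_j\le1+1/k\le e^{\varepsilon/4}$. So for $1\le j\le k$ and $|R|\le j-1$,
$$u^D_j\le c_{|R\cup\{a\}|}F^D_{R\cup\{a\}}\le e^{\varepsilon/4}c_{|R|}F^{D'}_R .$$
Minimizing over $R$ gives $u_j^D\le e^{\varepsilon/4}u^{D'}_{j-1}$. Since $w_j=e^{\varepsilon/4}w_{j-1}$ and $u_0^D$ has mass at most one,
$$v^D(E)\le w_0+e^{\varepsilon/2}v^{D'}(E)\quad\text{for every }E.\tag{2}$$
The choice of $k$ gives
$$w_0=\frac{e^{\varepsilon/4}-1}{e^{\varepsilon(k+1)/4}-1}\le\frac{\varepsilon/2}{2/\delta^2}=\frac{\varepsilon\delta^2}4 .$$

Let $Z_D=v^D(\mathcal Y)+\delta$. We have $\delta+w_0\le e^{\varepsilon/2}\delta$. So (2), with $D$ and $D'$ exchanged, yields $Z_{D'}\le e^{\varepsilon/2}Z_D$. For every $E\subseteq\mathcal Y\cup\{\bot\}$, it follows that
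$$\mathcal A(D)(E)\le\frac{e^{\varepsilon/2}(v^{D'}+\delta\mathbf 1_\bot)(E)+w_0}{Z_D}\le e^\varepsilon\mathcal A(D')(E)+\frac{w_0}\delta\le e^\varepsilon\mathcal A(D')(E)+\delta .$$

**Accuracy.** Since $L\ge6k$, we have $e/L\le1/(2k)$. For $|R|=j\le k$, Lemma 1 gives
$$c_jF^D_R\ge c_j\Big(\tilde Q^D-\frac j{2k}Q^D\Big)=Q^D-c_j(Q^D-\tilde Q^D)\ge Q^D-2(Q^D-\tilde Q^D).$$
The same lower bound therefore holds for every $u_j^D$, and hence for $v^D$. The choice $R=\emptyset$ shows that $v^D\le Q^D$, so $Z_D\le1+\delta$. For $E\subseteq\mathcal Y$,
$$\mathcal A(D)(E)\ge v^D(E)-\delta\ge Q^D(E)-2(Q^D-\tilde Q^D)(\mathcal Y)-\delta .$$
Take expectations over $D\sim P^N$, and use $\mathbb E\,Q^D=\mathcal M(P^n)$ together with Lemma 1. ∎

### Proof of Proposition 1

Let $\mathcal X=\{0,1,2,\dots\}$, and let $\mathcal M$ return the largest record. For $z\ge1$, let $P_z$ give mass $10/n$ to $z$ and the rest to $0$.

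Redrawing record $i$ changes the output only if all other records are $0$ and one of the two versions of record $i$ is $z$. Thus
$$\Lambda(\mathcal M,P_z)\le20(1-10/n)^{n-1}\le20e^{-9}<0.003 .$$
The algorithm $\mathcal M$ outputs $z$ with probability at least $1-e^{-10}$. So the private algorithm $\mathcal A$ outputs $z$ with probability at least $3/4$.

Let $t=40N/n$. By Markov's inequality, more than $t$ of the $N$ records are nonzero with probability at most $1/4$. Hence $\mathcal A$ outputs $z$ with probability at least $1/2$ on some dataset within distance $t$ of the zero dataset. Iterating the DP inequality gives
$$\tfrac12\le e^{\varepsilon t}\big(\Pr[\mathcal A(0,\dots,0)=z]+\delta/\varepsilon\big).$$
The probability on the right tends to zero as $z\to\infty$. Therefore $\varepsilon t\ge\ln(\varepsilon/(2\delta))$. ∎

### Proof of Proposition 2

Given $D$, the measure $Q^D-F^D_{\{a\}}$ is the law of $Y$ restricted to the event that cell $a$ is selected. The best attacker names the cell for which this density is largest, so
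$$\tau=\mathbb E\int\max_a\big(Q^D-F^D_{\{a\}}\big).$$
Since $c_j\ge1$, a union bound over the cells of $R$ gives
$$v^D\ge Q^D-k\max_a\big(Q^D-F^D_{\{a\}}\big).$$
Combine this with $\mathcal A(D)(E)\ge v^D(E)-\delta$ and take expectations. ∎

### Proof of Theorem 2

We first record a general observation. Suppose that a possibly partial kernel $K$ satisfies
$$H\big(K(z)\|K(z')\big)\le\big(\rho(z,z')/s\big)^\nu\quad\text{for all }z,z'.\tag{3}$$
As a supremum of linear functionals, $H$ is jointly convex. Integrating (3) over couplings gives
$$H\big(K\mathcal M(S)\,\|\,K\mathcal M(S')\big)\le\big(W_\nu(\mathcal M(S),\mathcal M(S'))/s\big)^\nu .$$
If $\eta_\mu(\mathcal M,P)\le\eta$, then also $\eta_\nu(\mathcal M,P)\le\eta$, and so
$$\Lambda(K\mathcal M,P)\le n(\eta/s)^\nu=\gamma .\tag{4}$$

Now let $K(z)=\mathcal N(z,\sigma^2I_d)$ and $t=\|z-z'\|/\sigma$. The right side of (3) equals $(2\sqrt\nu\,t)^\nu$, so (3) is trivial for $t=0$ and for $t>1$.

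For $0<t\le1$, the log-likelihood ratio under $K(z)$ has the law of $tG+t^2/2$, where $G$ is standard normal. Thus
$$H\big(K(z)\|K(z')\big)\le\Pr[tG+t^2/2>1]\le\Pr\Big[G>\frac1{2t}\Big]\le e^{-1/(8t^2)}\le(4\nu t^2)^{\nu/2}.$$
The last step uses $e^{-x}\le(a/x)^a$ with $a=\nu/2$. So (3) holds. Apply Theorem 1 to $K\mathcal M$ with $L=6k$, and use (4). ∎

### Proof of Theorem 3

The hard algorithm picks one of many secret vectors at random and estimates it. Few records carry information about each secret, which makes private estimation hard. A given record rarely concerns the chosen secret, which makes $W_\mu$ small. A global cutoff extends this bound to adversarial datasets.

**Step 1: Parameters.** Let $h=10^{-6}\sqrt d/\kappa$. Taking $C$ large ensures that $h\ge4000\ln n$, and that $n$ and $d$ exceed any required constant. Let $m$ be the least multiple of $16$ with $m\ge\min\{4000\mu\ln n,\ h\}$. Then
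$$4000\ln n\le m\le2\min\{4000\mu\ln n,\ h\}.$$
Set
$$b=\frac{2000h}m,\quad B=\Big\lfloor\frac n{10m}\Big\rfloor,\quad T=mB,\quad r=\frac T{100},\quad\beta=e^{-m/1024},\quad\alpha_0=\frac{b\sqrt d}{1000}.$$
We have $1000\le b\le\sqrt d/500\le n$ and $n/20\le T\le n/10$. Moreover,
$$b\,\min\{2/B,\beta\}^{1/\mu}\le4000\,B^{-1/\mu}.\tag{5}$$
Indeed, if $m\ge4000\mu\ln n$, then $b\beta^{1/\mu}\le1/n\le B^{-1/\mu}$. Otherwise $m\ge h$, and so $b\le2000$.

**Step 2: Populations.** A *type* is one of the $T$ pairs in $[m]\times[B]$. A *seed* is a string $\omega\in[B]^m$, and it *uses* the $m$ types $(\ell,\omega_\ell)$. A record consists of a type and one vector $x_\omega\in\mathbb R^d$ for each seed $\omega$ that uses this type.

Let $\theta=(\theta_\omega)_\omega$ with $\theta_\omega\in\mathbb R^d$. Under $P_\theta$, the type is uniform and $x_\omega=\theta_\omega+Z_\omega$. All coordinates of all the $Z_\omega$ are independent $\mathrm{Lap}(0,1)$ variables. We draw all coordinates of $\theta$ independently from $\mathrm{Lap}(0,b)$.

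**Step 3: The algorithm.** The *representative* of a type in $S$ is the first record of that type, if one exists. For a seed $\omega$ and a coordinate $j$, list the $m$ values $x_{\omega,j}$ held by the representatives of the types that $\omega$ uses. Enter $0$ for a missing type.

Clip the listed values to $[-b,b]$, and discard the $m/4$ smallest and the $m/4$ largest. Let $f_j(S,\omega)$ be the mean of the remaining values.

Call $\omega$ *good for $S$* if, for every $j$, some interval of length $10$ contains all but at most $m/8$ of the listed values. Let $\mathcal U$ be the set of datasets for which more than a $\beta$ fraction of the seeds are not good. Using Hamming distance, put
$$\lambda(S)=\min\{1,\ \mathrm{dist}(S,\mathcal U)/r\}.$$
The set $\mathcal U$ is semialgebraic, so $\lambda$ is measurable. Number the seeds by distinct integers $\iota(\omega)$. The algorithm draws a uniform seed and outputs
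$$\mathcal M_0(S)=\big(3\alpha_0\,\iota(\omega),\ \lambda(S)f(S,\omega)\big)\in\mathbb R^{d+1}.$$

**Step 4: The WDP budget.** Let $S,S'$ be adjacent, and use the same seed for both. If both lie in $\mathcal U$, the outputs agree. So assume by symmetry that $S\notin\mathcal U$. The outputs differ by at most
$$\|f(S,\omega)-f(S',\omega)\|+b\sqrt d/r .$$
At most two types have different representatives in $S$ and $S'$. The seed uses one of them with probability at most $2/B$, and otherwise $f$ does not change.

In every case, at most two values in each list change. Sorting is a contraction in $\ell_1$, so each $f_j$ changes by at most $8b/m$.

Suppose that $\omega$ is good for $S$. Then, for each $j$, both clipped lists have at most $m/8+2\le m/4$ values outside one interval of length $10$. Projecting all values onto this interval changes neither trimmed mean. So $f_j$ changes by at most $40/m$.

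Minkowski's inequality and (5) now give
$$W_\mu(\mathcal M_0(S),\mathcal M_0(S'))\le\frac{\sqrt d}m\Big(40\,(2/B)^{1/\mu}+8b\min\{2/B,\beta\}^{1/\mu}\Big)+\frac{b\sqrt d}r\le\eta_0,$$
where, for an absolute constant $C_1$,
$$\eta_0=C_1\sqrt d\,\Big(\frac{B^{-1/\mu}}m+\frac bn\Big).\tag{6}$$

**Step 5: The cutoff is inactive on typical data.** Fix $\theta$ and draw $S\sim P_\theta^n$. Each type is missing with probability at most $e^{-10}$. By Markov's inequality, with probability at least $0.99$ at most $T/200$ types are missing.

Call $\omega$ *noisy* if, for some $j$, more than $m/16$ of its representatives have $|Z_{\omega,j}|>5$. Given the types, these events are independent across representatives and have probability $e^{-5}<1/32$. By Hoeffding's inequality and a union bound, each seed is noisy with probability at most $de^{-m/512}$. So with probability at least $0.99$, the fraction of noisy seeds is at most $100de^{-m/512}$.

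Assume both events, and let $S'$ be any dataset within distance $r$ of $S$. Call a type *damaged* if it is missing in $S$ or has a different representative in $S'$. At most $T/200+2r\le T/32$ types are damaged.

The coordinates of a uniform seed are independent, and the seed uses at most $m/32$ damaged types in expectation. So it uses more than $m/16$ of them with probability at most $e^{-m/512}$.

Consider a seed that is not noisy and uses at most $m/16$ damaged types. For every $j$, all but at most $m/8$ of its listed values in $S'$ lie in
$$[\theta_{\omega,j}-5,\ \theta_{\omega,j}+5].\tag{7}$$
The fraction of the remaining seeds is at most $101de^{-m/512}$. This is at most $\beta$, because $101d\le n^3\le e^{m/1024}$. Hence no such $S'$ lies in $\mathcal U$, and $\lambda(S)=1$.

**Step 6: Accurate outputs reveal signs.** Take $S'=S$ in Step 5. Except with probability $0.02+\beta$, we have $\lambda(S)=1$ and each $f_j$ lies in the image of (7) under clipping. In that case,
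$$|\theta_{\omega,j}|\ge b/100\quad\Longrightarrow\quad f_j\,\mathrm{sgn}\,\theta_{\omega,j}\ge b/100-5\ge b/200 .$$
Under the prior, each coordinate violates the left condition independently with probability at most $0.01$. So with overall probability at least $0.9$, we have $\lambda(S)=1$ and the right inequality holds for at least $0.95d$ coordinates.

For $z=(z_0,z_1,\dots,z_d)$, let $\hat\omega(z)$ be the seed for which $3\alpha_0\iota(\omega)$ is nearest to $z_0$. Let $\xi(z)\in\{\pm1\}^d$ be the sign vector of $(z_1,\dots,z_d)$. Break ties by a fixed rule, and define
$$\Phi_\theta(z)=\big\langle\xi(z),\ \mathrm{sgn}\,\theta_{\hat\omega(z)}\big\rangle .$$
Moving an output of $\mathcal M_0$ by at most $\alpha_0$ preserves $\hat\omega$. It moves at most $d/25$ coordinates by $b/200$ or more. Thus, with probability at least $0.9$, every point within $\alpha_0$ of $\mathcal M_0(S)$ has $\Phi_\theta\ge0.8d$.

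Suppose that $\mathcal A(P_\theta^N)$ and $\mathcal M_0(P_\theta^n)$ are $\alpha_0$-close for every $\theta$. For random $\theta$ and $D\sim P_\theta^N$, we then have $\Phi_\theta(\mathcal A(D))\ge0.8d$ with probability at least $0.8$. Since $\Phi_\theta\ge-d$,
$$\mathbb E\,\Phi_\theta(\mathcal A(D))\ge0.4d .\tag{8}$$

**Step 7: Private outputs do not reveal signs.** Write $x^i_\omega=\theta_\omega+Z^i_\omega$ for the entries of record $i$. Let $I_\omega$ be the set of records in $D$ whose type is used by $\omega$. Given $D$, the density of $\theta_{\omega,j}$ at $t$ is proportional to
$$\exp\Big(-\frac{|t|}b-\sum_{i\in I_\omega}|x^i_{\omega,j}-t|\Big).$$
This function is absolutely continuous and vanishes at infinity, so its derivative integrates to zero. That is,
$$\frac1b\,\mathbb E[\mathrm{sgn}\,\theta_{\omega,j}\mid D]=\sum_{i\in I_\omega}\mathbb E[\mathrm{sgn}\,Z^i_{\omega,j}\mid D].$$
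Let $\hat\omega$ and $\xi$ be computed from $\mathcal A(D)$. They are independent of $\theta$ given $D$. Multiply the identity by $\mathbb E[\mathbf 1\{\hat\omega=\omega\}\xi_j\mid D]$, sum over $\omega$ and $j$, and take expectations. This gives
$$\frac1b\,\mathbb E\,\Phi_\theta(\mathcal A(D))=\sum_{i=1}^N\mathbb E\,V_i,\qquad V_i=\mathbf 1\{i\in I_{\hat\omega}\}\,\big\langle\xi,\mathrm{sgn}\,Z^i_{\hat\omega}\big\rangle .\tag{9}$$

Define $V_i'$ in the same way from the original record $i$, but compute $\hat\omega$ and $\xi$ from $\mathcal A(D^{(i)})$. Given $\theta$, that output is independent of record $i$. The type of record $i$ is used by $\hat\omega$ with probability $1/B$, and its noise signs are independent and uniform. Therefore
$$\mathbb E\,V_i'=0,\qquad \mathbb E|V_i'|\le\sqrt d/B .$$
Both $V_i$ and $V_i'$ lie in $[-d,d]$. Applying DP conditionally on $\theta$, $D$ and $D^{(i)}$ gives
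$$\mathbb E(V_i)_+\le e^\varepsilon\,\mathbb E(V_i')_++\delta d,\qquad\mathbb E(V_i)_-\ge e^{-\varepsilon}\,\mathbb E(V_i')_--\delta d .$$
Consequently,
$$\mathbb E\,V_i\le\sinh(\varepsilon)\,\mathbb E|V_i'|+2\delta d\le2\varepsilon\sqrt d/B+2\delta d .$$
Since $\varepsilon N/B\le20\kappa m$, equations (8) and (9) yield
$$0.4\le\frac{40\kappa mb}{\sqrt d}+2N\delta b\le0.08+0.004,$$
which is a contradiction.

**Step 8: Rescaling.** The algorithm $\mathcal M=(\eta/\eta_0)\mathcal M_0$ is $(\mu,\eta)$-WDP. By Step 7, no private algorithm is $(\eta\alpha_0/\eta_0)$-close to it on all populations. By (6),
$$\frac{\alpha_0}{\eta_0}\ge\frac{\min\{n,\ mb\,B^{1/\mu}\}}{2000\,C_1}.$$
Here $mb=\sqrt d/(500\kappa)$. For finite $\mu$, we have $B\ge n/(160000\mu\ln n)$ and $\mu^{1/\mu}\le2$. So $B^{1/\mu}$ is at least an absolute constant times $(n/\ln n)^{1/\mu}$. For $\mu=\infty$, both quantities equal one. This proves the theorem. ∎

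### Proof of Corollary 2

For the lower bound, apply Theorem 3 with $d-1$ in place of $d$, with $\varepsilon=1$ and with $\kappa=\Theta(\ln n)$. The condition $n^{-3}\le1/(N\sqrt d)$ holds for large $n$, and $(\ln n)^{1/\mu}\le\ln n$.

For the upper bound, apply Theorem 2 with $\gamma=0.01$ and ignore any unused records. The Gaussian noise has norm at most $10\sigma\sqrt d$ with probability at least $0.99$. Hence
$$\alpha^*\le10\sigma\sqrt d=O\big(\eta n^{1/\mu}\sqrt{d\ln n}\big).$$
Alternatively, run $\mathcal M$ on a fixed dataset. This is perfectly private, and the triangle inequality puts its law within $W_1$-distance $n\eta$ of $\mathcal M(P^n)$. Markov's inequality gives $\alpha^*\le10n\eta$. ∎

### Proof of Theorem 4

Let $\varphi(z)=\min\{1,\mathrm{mar}(z)/(2\nu s)\}$. Let $K(z)$ be the measure with mass $\varphi(z)^\nu$ at $g(z)$. For two points $z,z'$, write $t=\rho(z,z')/(2\nu s)$.

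If $g(z)\ne g(z')$, then $\varphi(z)\le t$, and so $H(K(z)\|K(z'))\le t^\nu$.

If $g(z)=g(z')$, then $\varphi(z)\le\varphi(z')+t$. Convexity of $x^\nu$, with weights $\nu/(\nu+1)$ and $1/(\nu+1)$, gives
$$\varphi(z)^\nu\le(1+1/\nu)^{\nu-1}\varphi(z')^\nu+(1+\nu)^{\nu-1}t^\nu\le e\,\varphi(z')^\nu+(2\nu t)^\nu .$$

So (3) holds in both cases, and (4) gives $\Lambda(K\mathcal M,P)\le\gamma$. Apply Theorem 1 to the partial algorithm $K\mathcal M$ with $L=6k$. For every $E\subseteq\mathcal Y$,
$$\mathcal A(P^N)(E)\ge\Pr[g(\mathcal M(S))\in E]-\Pr[\mathrm{mar}(\mathcal M(S))<2\nu s]-\delta-2\gamma .$$
This is the claimed bound on total variation. ∎

### Proof of Theorem 5

Let $a^D_j=\min_{|R|\le j}F^D_R$. By (1), $a^D_{j+1}\le a^{D'}_j$ for adjacent $D,D'$. So every $D'$ within distance $r$ of $D$ satisfies
$$a^D_{2r}\le a^{D'}_r\le Q^D .\tag{10}$$

Draw independent standard exponential variables $(X_y)_{y\in\mathcal Y}$. Let $g(D)$ be the unique maximizer of $a_r^D(y)/X_y$, or a fixed element of $\mathcal Y$ if there is no unique maximizer. Let $t(D)$ be the largest $t\in\{0,\dots,r\}$ such that $g$ is constant on the Hamming ball of radius $t$ around $D$. The algorithm outputs
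$$\frac{t(D)}r\,\mathbf e_{g(D)} .$$

Use the same exponential variables on adjacent datasets $D,D'$. If $g(D)\ne g(D')$, both outputs are zero. Otherwise $|t(D)-t(D')|\le1$. Hence the algorithm is $(\infty,1/r)$-WDP.

Fix $D$ and $y$ with $a=a^D_{2r}(y)>0$, and consider the event
$$\frac{X_y}{a}<\inf_{y'\ne y}\frac{X_{y'}}{Q^D(y')}.$$
The two sides are independent exponential variables with rates $a$ and $1-Q^D(y)$. Since $a\le Q^D(y)$, the event has probability
$$\frac a{a+1-Q^D(y)}\ge a .$$
On this event, (10) shows that $g=y$ on the whole ball of radius $r$ around $D$. The output is then exactly $\mathbf e_y$.

So the output equals $\mathbf e_y$ with probability at least $a^D_{2r}(y)$, and $a^D_{2r}\le Q^D$. After averaging over $D\sim P^{nL}$, the total variation distance in the statement is at most $1-\mathbb E\,a^D_{2r}(\mathcal Y)$. By Lemma 1, this is at most
$$\frac{2er}L+\Lambda(\mathcal M,P)\le\frac{6r}L+n\delta_0 .$$
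∎
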